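# The Exact Trade-off between Throughput, Latency and Reliability for Static Replication of Long Uniform Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replication protects a pipeline against processor failures, but under the one-port model the additional messages cost latency and throughput. We determine the unavoidable cost for static mappings, which follow a fixed timetable and use neither failure detection nor consensus.

We first consider $n$ identical stages, identical links, and finitely many classes of processors, each in unlimited supply. As $n\to\infty$, we find the exact region of achievable period, latency per stage and failure probability, except at one critical threshold. With no bound on the period, one stage per processor, and identical processors that fail with probability $f$, the optimal latency for failure probability $\varepsilon\le 1/2$ is $(1+o(1))(\lambda n+\log_{1/f}(1/\varepsilon))$ message times, for an explicit $\lambda$. The usual replication scheme needs order $n\log(n/\varepsilon)$.

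We then prove that, among all lifts of a network with independent node failures, disjoint copies are the least reliable. For an arbitrary pipeline with a fixed partition into intervals, bounded fan-in and $k$ equally reliable replicas per interval, this gives the optimal failure probability up to a factor polynomial in $k$.

**Keywords:** pipeline, replication, one-port model, reliability, latency, throughput, graph lifts.

## 1 Introduction

A pipeline workflow applies the same sequence of stages to a stream of data sets. Its users care about three criteria. The period is the time between two consecutive data sets, that is, the inverse of the throughput. The latency is the time that one data set spends in the system. The failure probability is the chance that processor crashes stop the application.

Benoit, Rehn-Sonigo and Robert [1] study latency and reliability when intervals of stages are replicated. In their scheme, the surviving replicas of an interval elect a sender, which serves all replicas of the next interval one after the other. Replicating $k$ times therefore multiplies the communication costs by $k$. They analyze the complexity of optimizing within this scheme, and leave the interplay of all three criteria for future work.

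In this paper we ask how much of this cost is necessary. We keep the platform and failure model of [1], but we optimize over all static communication patterns and timetables.

- **Three criteria.** For long uniform pipelines, with identical links and finitely many processor classes, the period determines three explicit numbers $\rho$, $\lambda$ and $\varepsilon^*$. If $\rho<1$, the failure probability of every static mapping tends to 1. If $\rho>1$, the best latency per stage is $\lambda$, the best failure probability is $\varepsilon^*$, and a single mapping approaches both (Theorem 1).
- **Latency and reliability.** In the same setting, with a bounded number of stages per processor and no bound on the period, reliability adds a term of order $\log(1/\varepsilon)$ to the latency once, and not once per stage. We find both leading constants (Theorem 2).
- **Resources.** For a fixed partition into intervals and bounded fan-in, random wiring achieves the optimal failure exponent (Theorem 4). For long pipelines on identical processors, with a fan-in above the survival threshold, we obtain the minimum number of processors up to a factor $1+o(1)$ (Theorem 5). Both lower bounds come from a general inequality for lifts of networks (Theorem 3).

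Section 2 defines the problems and Section 3 illustrates them. Section 4 contains the results and their proofs. Section 5 discusses earlier work and what remains open.

## 2 Framework and optimization problems

### 2.1 Framework

The application has $n$ stages. Stage $i$ reads data of size $\delta_{i-1}$, performs $w_i$ operations and outputs data of size $\delta_i$. All links have bandwidth $b$. Processor $u$ has speed $s_u$. It fails with probability $f_u\in(0,1)$, independently of the others, and is otherwise *live*. We write $q_u=1-f_u$. Failed processors are silent.

Two reliable nodes $P_{\rm in}$ and $P_{\rm out}$, which we do not count as processors, supply the inputs and collect the results. Every node does one thing at a time: it sends one message, receives one message, or computes. As in [1], a processor executes its stages for every data set.

A **static mapping** consists of a graph and a timetable.

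- The graph is a finite acyclic directed multigraph, whose edges are called *messages*. Each processor is assigned a nonempty interval of stages. Along every path from $P_{\rm in}$ to $P_{\rm out}$, these intervals partition $[1..n]$ in order. Anything that lies on no such path is discarded.
- The timetable reserves a slot for each message and each computation. A processor first has its receiving slots, then computes, then has its sending slots.

A live processor that obtains the data in at least one slot is *informed*, and it sends its result in all its sending slots. The **failure probability** $\mathcal{FP}$ is thus the probability that no path of live processors joins $P_{\rm in}$ to $P_{\rm out}$. The **latency** $\mathcal L$ runs from the start of the first slot to the end of the last one.

The mapping has **period** $\mathcal P$ if its timetable can be repeated every $\mathcal P$ time units without conflict. It is necessary that each node be busy for at most $\mathcal P$ units. It is sufficient that the activity of each node fit in a window of length $\mathcal P$. Our lower bounds use only the first condition, and the construction for Theorem 1 satisfies the second.

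The scheme of [1] with $k$ replicas per interval has a static counterpart, which joins consecutive replica sets completely in $k$ rounds of perfect matchings. The failure probability is the same, and so is the latency, apart from $k-1$ extra output slots.

### 2.2 Long uniform pipelines

A pipeline is *uniform* if $w_i=w>0$ and $\delta_i=\delta>0$ for all $i$. We take $\delta/b$ as the time unit. The platform offers finitely many *classes* of processors, each with its own speed and failure probability, and each in unlimited supply. In the terminology of [1], it is *Communication Homogeneous* and *Failure Heterogeneous*.

A **role** $\alpha$ specifies a class, a number $a_\alpha\ge1$ of stages, and a bound $\Delta_\alpha\in\{2,3,\dots,\infty\}$ on the total number of messages received and sent. Its computation time is $c_\alpha=a_\alpha w/s_\alpha$.

We fix a finite nonempty set $R$ of roles and let $A=\max_\alpha a_\alpha$. We assume that for each $\alpha\in R$, some one-stage role in $R$ has the same class and a message bound of at least $\Delta_\alpha$. An *$R$-mapping* is a static mapping in which every processor has a role in $R$. Two cases are of main interest.

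- **Period $\mathcal P$.** The set $R_{\mathcal P}$ contains every class and number of stages for which $\Delta_\alpha:=\lfloor\mathcal P-c_\alpha\rfloor\ge2$. Every static mapping of period $\mathcal P$ is an $R_{\mathcal P}$-mapping.
- **One stage per processor, no period bound.** Here $a_\alpha=1$ and $\Delta_\alpha=\infty$.

Put $d_\alpha=\lfloor\Delta_\alpha/2\rfloor$ and $d'_\alpha=\lceil\Delta_\alpha/2\rceil$, both infinite if $\Delta_\alpha$ is. Define

$$\Lambda_d(\theta)=\ln\sum_{0\le i<d}e^{-2\theta i},\qquad
\psi_\alpha(\theta)=\ln q_\alpha+\frac{\Lambda_{d_\alpha}(\theta)+\Lambda_{d'_\alpha}(\theta)}2-\theta(1+c_\alpha).$$

Let $g_\alpha(x)=f_\alpha+q_\alpha x^{\Delta_\alpha-1}$, with $g_\alpha\equiv f_\alpha$ if $\Delta_\alpha=\infty$. Let $\xi_\alpha$ be the smallest fixed point of $g_\alpha$ in $[0,1]$. Our results involve three constants:

$$\rho=\max_\alpha q_\alpha\sqrt{d_\alpha d'_\alpha},\qquad
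\lambda=\sup_{\theta>0}\ \min_\alpha\frac{-\psi_\alpha(\theta)}{a_\alpha\theta},\qquad
\xi=\min_\alpha\xi_\alpha. \tag{1}$$

Letting $\theta\to\infty$ shows that $\lambda>0$. If $\rho>1$, then some $\psi_\alpha$ is positive near $0$, so $\lambda<\infty$. The same role has $q_\alpha(\Delta_\alpha-1)>1$, so $0<\xi<1$.

A mapping has **$K$ ports** if $P_{\rm in}$ sends at most $K$ messages and $P_{\rm out}$ receives at most $K$. A processor is **compact** if its activity fits in a window of length $c_\alpha+\Delta_\alpha$.

### 2.3 Layered mappings with bounded fan-in

Now take an arbitrary pipeline, with a fixed partition into $p$ intervals. A static mapping is **layered** if every processor executes one of these intervals. We assume that the $k_j$ replicas of interval $j$ have a common speed and a common failure probability $f_j$.

Each replica of interval $j\ge2$ may receive at most $D_j$ messages, and we set $D_1=1$. The problem is to find the most reliable wiring, or the fewest processors that reach a given reliability.

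## 3 Motivating examples

Consider a uniform pipeline on identical processors, with one stage per processor. In the scheme of [1], a failure probability of at most $\varepsilon\le1/2$ requires $\sum_jf^{k_j}\le-\ln(1-\varepsilon)\le2\varepsilon$. By convexity, the communication time is at least

$$\sum_jk_j\ \ge\ n\log_{1/f}\frac n{2\varepsilon}. \tag{2}$$

A bound on the period makes matters worse. Let $f=0.1$, $w/s=10$ and $\mathcal P=14$. A processor can then execute one stage and exchange four messages. A single sender can serve only a bounded number of replicas, so the failure probability tends to 1 as $n$ grows.

Sparse patterns avoid this collapse, and their timing matters. Suppose first that consecutive stages communicate in synchronous rounds. A hop with $D$ rounds multiplies the number of paths by at most $D\le2^{D-1}$. To keep the expected number of live paths from vanishing, we need a latency of at least $11+\log_2(1/0.9)\approx11.152$ per stage.

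We can do better by staggering the replicas. Over 30 stages, let each path use a second sending slot exactly once, and an early receiving slot exactly once. This costs two extra time units and gives 30 paths from each input. Since $30\cdot0.9^{30}>1$, the data tends to spread, at a latency of $11+2/30\approx11.067$ per stage. Lemma 3 constructs such blocks.

For this platform, Theorem 1 gives an optimal latency of about $11.044$ per stage. It is compatible with the optimal limiting failure probability, which is about $2.3\cdot10^{-14}$.

## 4 Optimality results

Sections 4.1 to 4.4 use the setting of Section 2.2. Implicit constants may depend on $R$, on the number of ports and on the accuracy $\eta$, but not on $n$ or $\varepsilon$.

### 4.1 Preliminary lemmas: lower bounds

**Lemma 1.**

(a) *If $\rho<1$, every $R$-mapping with $K$ ports satisfies $1-\mathcal{FP}\le K\rho^{n/A}$.*

(b) *If $\rho>1$ and $\eta>0$, every $R$-mapping of latency at most $(\lambda-\eta)n$ satisfies $1-\mathcal{FP}\le e^{-\Omega(n)}$.*

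Informally, a path pays for branching at the senders and for merging at the receivers. We count both with two random walks.

*Proof.* For a message $e$ from $u$ to $v$, let $i(e)$ be the number of messages that $u$ sends before $e$. Let $j(e)$ be the number that $v$ receives after $e$. Following the timetable along a path $\pi$ from $P_{\rm in}$ to $P_{\rm out}$ gives

$$\mathcal L\ \ge\ \sum_{e\in\pi}\bigl(i(e)+j(e)\bigr)+\sum_{v\in\pi}(1+c_{\alpha(v)}), \tag{3}$$

where $v$ ranges over the processors of $\pi$ and $\alpha(v)$ is the role of $v$.

Write $d^+$ and $d^-$ for out-degrees and in-degrees, and fix $\theta\ge0$. A forward walk from $P_{\rm in}$ leaves $u$ through $e$ with probability $\exp(-2\theta i(e)-\Lambda_{d^+(u)}(\theta))$. A backward walk from $P_{\rm out}$ leaves $v$ through $e$ with probability $\exp(-2\theta j(e)-\Lambda_{d^-(v)}(\theta))$. They define two probability distributions $F$ and $F'$ on paths. By the Cauchy–Schwarz inequality, $\sum_\pi\sqrt{F(\pi)F'(\pi)}\le1$.

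The function $d\mapsto\Lambda_d(\theta)$ is increasing and concave. So a processor $v$ of role $\alpha$ satisfies $\Lambda_{d^+(v)}+\Lambda_{d^-(v)}\le\Lambda_{d_\alpha}+\Lambda_{d'_\alpha}$. Let $H=\frac12(\Lambda_{d^+({\rm in})}+\Lambda_{d^-({\rm out})})$. With (3), we obtain

$$\prod_{v\in\pi}q_v\ \le\ \sqrt{F(\pi)F'(\pi)}\ \exp\Bigl(H+\theta\mathcal L+\sum_{v\in\pi}\psi_{\alpha(v)}(\theta)\Bigr).$$

A union bound over the paths yields

$$1-\mathcal{FP}\ \le\ \max_\pi\ \exp\Bigl(H+\theta\mathcal L+\sum_{v\in\pi}\psi_{\alpha(v)}(\theta)\Bigr). \tag{4}$$

For (a), take $\theta=0$. Then $e^H\le K$ and $\psi_\alpha(0)\le\ln\rho$, and every path has at least $n/A$ processors.

For (b), choose $\theta>0$ such that $\psi_\alpha(\theta)\le-\theta a_\alpha(\lambda-\eta/2)$ for all $\alpha$. The numbers of stages along a path add up to $n$, so the right side of (4) is at most $e^{-\theta\eta n/2}/(1-e^{-2\theta})$. ∎

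Define $\xi^{(0)}=0$ and $\xi^{(h+1)}=\min_\alpha g_\alpha(\xi^{(h)})$. This sequence is nondecreasing and bounded by $\xi$. Its limit is a fixed point of some $g_\alpha$, and hence equals $\xi$.

**Lemma 2.** *Take any $k$ processors of an $R$-mapping, and let $h\ge1$. With probability at least $(\xi^{(h)})^k$, no path of $h$ live processors starts at any of them. The same holds for paths that end at them.*

*Proof.* The events concerned are decreasing in the set of live processors, so they are positively correlated by Harris's inequality. It therefore suffices to treat $k=1$, which we do by induction on $h$. The case $h=1$ is clear.

A processor of role $\alpha$ receives at least one message, so it has at most $\Delta_\alpha-1$ successors. Paths that start at these successors do not contain it. Hence it starts no path of $h+1$ live processors with probability at least $g_\alpha(\xi^{(h)})\ge\xi^{(h+1)}$. The second statement is symmetric. ∎

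### 4.2 Preliminary lemmas: construction

**Lemma 3.** *Suppose that all $\Delta_\alpha$ are finite, that $\rho>1$, and that $\lambda'>\lambda$. There is a network of compact processors, called a block, with $\ell$ layers of roles $\alpha_1,\dots,\alpha_\ell$, such that:*

1. *it has $B$ input messages and $B$ output messages, and exactly one path joins each input to each output;*
2. *all inputs occupy one slot, and all outputs occupy one slot that starts at most $\lambda'\sum_ta_{\alpha_t}$ time units later;*
3. *$B\prod_tq_{\alpha_t}>1$.*

*Proof.* **Choosing the roles.** Fix $\lambda''\in(\lambda,\lambda')$. The functions $\Phi_\alpha(\theta)=\psi_\alpha(\theta)+\theta\lambda''a_\alpha$ are convex and continuous on $[0,\infty)$. Their maximum equals $\ln\rho>0$ at $\theta=0$, and by (1) it is at least $\theta(\lambda''-\lambda)$ everywhere. It is therefore bounded below by some $\gamma>0$. By the minimax theorem, there is a probability vector $\pi$ with $\sum_\alpha\pi_\alpha\Phi_\alpha(\theta)\ge\gamma$ for all $\theta\ge0$.

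For a small $\beta>0$, take a rational probability vector $\tilde\pi\ge(1-\beta)\pi$. Since $\Phi_\alpha(\theta)\ge-C(1+\theta)$ for a constant $C$, we have for all $\theta\ge0$

$$\sum_\alpha\tilde\pi_\alpha\bigl(\psi_\alpha(\theta)+\theta\lambda'a_\alpha\bigr)\ \ge\ (1-\beta)\gamma-\beta C(1+\theta)+\theta(\lambda'-\lambda'')\ \ge\ \gamma/2 .$$

Choose $r$ so that all the numbers $r\tilde\pi_\alpha$ are even integers. Make a list of $r$ layers in which role $\alpha$ appears $r\tilde\pi_\alpha$ times. Give half of these layers the degree bounds $(d^-_t,d^+_t)=(d_\alpha,d'_\alpha)$, and the other half $(d'_\alpha,d_\alpha)$. We abbreviate $q_{\alpha_t}$ to $q_t$, and likewise for $a$ and $c$. With $\sigma=\sum_{t\le r}(\lambda'a_t-1-c_t)$, the last inequality becomes

$$\sum_{t\le r}\bigl(\ln q_t+\Lambda_{d_t^+}(\theta)\bigr)+\theta\sigma\ \ge\ r\gamma/2\qquad(\theta\ge0). \tag{5}$$

**Choosing the paths.** Repeat the list $m$ times, so that $\ell=mr$. Consider the integer sequences $(i_1,\dots,i_\ell)$ with $0\le i_t<d_t^+$. Under the uniform distribution, $2\sum_t i_t$ is a sum of $m$ independent, identically distributed, bounded variables. By the Cramér–Chernoff theorem, the number of sequences with $2\sum_ti_t\le m\sigma$ is

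$$\exp\Bigl(m\inf_{\theta\ge0}\Bigl[\sum_{t\le r}\Lambda_{d_t^+}(\theta)+\theta\sigma\Bigr]+o(m)\Bigr).$$

By (5), this number times $\prod_{t\le\ell}q_t$ grows exponentially in $m$, while $\sum_ti_t$ takes only $O(m)$ values. So for large $m$ there is an integer $S\le m\sigma/2$ such that the set $\mathcal I$ of sequences with sum exactly $S$ satisfies $|\mathcal I|\prod_{t\le\ell} q_t>1$.

Let $\mathcal J$ be the set of sequences $(j_1,\dots,j_\ell)$ with $0\le j_t<d_t^-$ and sum $S$. The lists $(d_t^+)$ and $(d_t^-)$ are permutations of each other, so $|\mathcal J|=|\mathcal I|=:B$.

**The network.** For $0\le t\le\ell$, the messages of level $t$ are the pairs

$$(i_1,\dots,i_t\,;\,j_{t+1},\dots,j_\ell)$$

formed by a prefix of an element of $\mathcal I$ and a suffix of an element of $\mathcal J$. Levels $0$ and $\ell$ are the inputs and the outputs.

The processors of layer $t$ are the pairs $(i_1,\dots,i_{t-1};j_{t+1},\dots,j_\ell)$ formed in the same way. Such a processor receives the messages obtained by inserting a value $j_t$, and sends those obtained by inserting a value $i_t$. Along a path, the $j$'s are erased and the $i$'s are written one at a time. This proves property 1.

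**The timetable.** The message displayed above starts at time

$$\sum_{u\le t}(1+c_u+i_u)-\sum_{u>t}j_u .$$

For a processor of layer $t$, put $T_0=\sum_{u<t}(1+c_u+i_u)-\sum_{u>t}j_u$. Its receiving slots start at the times $T_0-j_t$. It computes from $T_0+1$ to $T_0+1+c_t$. Its sending slots start at the times $T_0+1+c_t+i_t$. These slots are disjoint and fit in a window of length $d_t^-+c_t+d_t^+$.

All inputs start at $-S$, and all outputs start at $\sum_t(1+c_t)+S$. Since $2S\le m\sigma$, property 2 follows. ∎

An **$M$-lift** of a directed multigraph replaces each vertex by $M$ copies, and each edge by a perfect matching between the copies of its ends. Copies keep the failure probability of their original and fail independently. In a *random* lift, the matchings are uniform and independent. A lift inherits any timetable, because each copy of a processor meets exactly one copy of each of its messages.

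**Lemma 4.** *Suppose that $\rho>1$, and fix $K\ge1$ and $\eta>0$. For all large $n$, there is an $R$-mapping with $O(n\log n)$ compact processors such that*

$$\mathcal L\le(\lambda+\eta)n,\qquad\mathcal{FP}\le1-(1-\xi^K)^2+\eta .$$

*The slots of $P_{\rm in}$ fit in a window of length $K$, and so do those of $P_{\rm out}$.*

Informally, $K$ trees spread the data, a lifted chain of blocks carries it, and $K$ reversed trees collect it.

*Proof.* **Step 1: finite message bounds.** Replace every infinite $\Delta_\alpha$ by a large integer $\Delta$. As $\Delta\to\infty$, the new value of $\xi$ tends to the old one. So does the new value of $\lambda$. Indeed, for some $\theta_0>0$ and all large $\Delta$, the function $\max_\alpha\psi_\alpha$ is positive on $[0,\theta_0]$, and on $[\theta_0,\infty)$ the functions $\psi_\alpha$ converge uniformly.

We may thus assume that all bounds are finite. Fix a block from Lemma 3 with $\lambda'=\lambda+\eta/2$. Say that it has $V$ processors and covers $a$ stages. Fix also a small $\eta'>0$.

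**Step 2: the core.** Put $J=n/a-O(1)$ blocks in series, identifying the outputs of each with the inputs of the next. The *core* is a random $M$-lift of this network, with $M=\lceil C\ln n\rceil$. Fix an input $e_0$ of the first block and an output $e_1$ of the last.

We claim that there are constants $Z_0$ and $C$, depending only on the block and on $\eta'$, with the following property for large $n$. If the data enters on at least $Z_0$ uniformly random copies of $e_0$, then with probability at least $1-\eta'$ it leaves on one of $Z_0$ uniformly random copies of $e_1$.

Choose $\beta\in(0,1)$ so small that $Q=\prod_{t\le\ell}\bigl((1-\beta)^2q_t\bigr)$ satisfies $BQ>1$. We assign targets to the network before lifting. Set $y_{e_0}=Z_0$, and $y_e=0$ on the other inputs of the first block. For a processor $v$, set

$$y_v=(1-\beta)^2q_v\min\Bigl(\sum_{e\text{ into }v}y_e,\ \beta M\Bigr),$$

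and give the target $y_v$ to each message sent by $v$. Let $X_e$ count the copies of $e$ that carry the data, and let $X_v$ count the informed copies of $v$.

Expose the matchings and the failures in topological order. Given the past, the messages $e$ into $v$ deliver the data to independent uniform subsets, of sizes $X_e$, of the copies of $v$. If $X_e\ge y_e$ for all these messages, the conditional mean of $X_v$ is

$$Mq_v\Bigl(1-\prod_e(1-X_e/M)\Bigr)\ \ge\ Mq_v\bigl(1-e^{-\sum_ey_e/M}\bigr)\ \ge\ \frac{y_v}{1-\beta}.$$

The indicators of a uniform subset of fixed size are negatively associated. This property is preserved by independent unions of families and by increasing functions of disjoint sets of variables, and it implies the Chernoff bounds [9]. Hence the conditional probability that $X_v<y_v$ is at most $\exp(-\beta^2y_v/2)$. It is zero if $y_v=0$.

We now bound the targets. The function $x\mapsto\min(x,\beta M)$ is subadditive, and every input of a block reaches every output. By induction on the layers, each output of a block has a target of at least $Q\min(Y,\beta M)$, where $Y$ is the sum of the input targets. So the outputs of block number $t$ have targets of at least $Q\min((BQ)^{t-1}Z_0,\beta M)$. Following a single path from an input shows that every positive target in block $t$ is at least $Q^2\min((BQ)^{t-2}Z_0,\beta M)$.

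For large $n$, the target of $e_1$ is at least $\beta QM$. With $\kappa=\beta^2Q^2/2$, the event in the claim therefore fails with probability at most

$$V\sum_{t\ge1}e^{-\kappa(BQ)^{t-2}Z_0}+Vn\,e^{-\kappa\beta M}+(1-\beta Q)^{Z_0}.$$

This is below $\eta'$ for suitable $Z_0$ and $C$, which proves the claim.

**Step 3: the entry trees.** Let $\alpha$ be a role with $\xi_\alpha=\xi$. Since $\xi<1$, we have $\Delta_\alpha\ge3$. The node $P_{\rm in}$ sends $K$ messages in consecutive slots. Each of them feeds its own tree, built in three parts.

1. The first part has $h$ levels of processors of role $\alpha$. Each sends $\Delta_\alpha-1$ messages without idling.
2. The portion of a block that is reachable from one input is a tree with $B$ outputs. Below every message leaving the first part, we attach $h'$ generations of this tree.
3. Below every message leaving the second part, we attach a chain of $X$ one-stage processors from the class of $\alpha$. Here $X$ is any integer with $0\le X-(K+h\Delta_\alpha)<a$.

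The messages leaving the chains are the *leaves*. If the chains never idle, the start times of the leaves of all $K$ trees differ by integers smaller than $K+h\Delta_\alpha$. A chain processor exchanges only two messages, so it can idle for one unit and remain compact. We use this freedom to put all leaves in the same slot.

Let $G$ be the generating function of the number of outputs of a block reached from one input. Its mean exceeds 1, so its smallest fixed point $\zeta$ is below 1. The number $Z$ of leaves of one tree that carry the data satisfies

$$\mathbb E\,x^Z=g_\alpha^{\circ h}\Bigl(G^{\circ h'}\bigl(1-q_\alpha^X(1-x)\bigr)\Bigr).$$

On $[0,1)$, the iterates of $G$ converge to $\zeta$ and those of $g_\alpha$ converge to $\xi$. First choose $x\in(0,1)$ with $x^{-Z_0}(\xi+\eta'/2)\le\xi+\eta'$. Next choose $h$ with $g_\alpha^{\circ h}(\zeta)<\xi+\eta'/2$. Finally choose $h'$ so large that $\mathbb E\,x^Z\le\xi+\eta'/2$ for each allowed $X$. Markov's inequality gives

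$$\Pr(Z<Z_0)\le\xi+\eta'.$$

The size of the trees is bounded independently of $n$.

**Step 4: assembly.** The $K$ exit trees are obtained by reversing the edges and the timetable of such entry trees. Identify the entry leaves with distinct random copies of $e_0$, and the exit leaves with distinct random copies of $e_1$. There are enough copies when $n$ is large. Choose $J$, and the chain length $X$ on the entry side, so that exactly $n$ stages are executed.

The latency is at most $\lambda'n+O(1)$, and there are $O(nM)$ processors. Suppose that some entry tree has $Z_0$ leaves carrying the data, and that some exit tree has $Z_0$ leaves joined to $P_{\rm out}$ by live paths. Then Step 2 applies. The trees and the core are independent, so the mean of $\mathcal{FP}$ over the random wiring is at most

$$1-\bigl(1-(\xi+\eta')^K\bigr)^2+\eta'.$$

For small enough $\eta'$, some wiring meets the stated bound. ∎

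### 4.3 The tri-criteria problem

**Theorem 1.** *Consider uniform pipelines on the platform of Section 2.2. Fix a period $\mathcal P$ with $R_{\mathcal P}\neq\emptyset$, define $\rho,\lambda,\xi$ by (1) for $R=R_{\mathcal P}$, and let*

$$\varepsilon^*=1-\bigl(1-\xi^{\lfloor\mathcal P\rfloor}\bigr)^2 .$$

*If $\rho<1$, every static mapping of period $\mathcal P$ has $\mathcal{FP}\ge1-e^{-\Omega(n)}$.*

*If $\rho>1$, then for every $\eta>0$ and all large $n$:*

1. *every static mapping of period $\mathcal P$ has $\mathcal{FP}\ge\varepsilon^*-\eta$;*
2. *every static mapping of period $\mathcal P$ with $\mathcal L\le(\lambda-\eta)n$ has $\mathcal{FP}\ge1-e^{-\Omega(n)}$;*
3. *some static mapping of period $\mathcal P$, on $O(n\log n)$ processors, has both $\mathcal L\le(\lambda+\eta)n$ and $\mathcal{FP}\le\varepsilon^*+\eta$.*

Informally, once the period is fixed, latency and reliability no longer conflict to first order. The lower bounds hold for any number of processors.

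*Proof.* A mapping of period $\mathcal P$ is an $R_{\mathcal P}$-mapping with $K=\lfloor\mathcal P\rfloor$ ports. Lemma 1 gives the case $\rho<1$ and item 2. Lemma 4 gives item 3, because the activity of every node fits in a window of length $\mathcal P$.

For item 1, let $h=\lfloor n/(2A)\rfloor$. Success requires a path of $h$ live processors leaving $P_{\rm in}$, and another one entering $P_{\rm out}$. By Lemma 2, each of these events has probability at most $1-(\xi^{(h)})^K$. The first involves only processors whose stages are at most $n/2$, and the second only processors whose stages exceed $n/2$. They are therefore independent. Since $\xi^{(h)}\to\xi$, the result follows. ∎

### 4.4 The bi-criteria problem

We now let $P_{\rm in}$ and $P_{\rm out}$ exchange any number of messages, still one at a time. Let $\mathcal L^*(n,\varepsilon)$ be the infimum of the latencies of $R$-mappings with $\mathcal{FP}\le\varepsilon$.

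**Theorem 2.** *In the setting of Section 2.2, suppose that $\rho>1$. As $n\to\infty$, uniformly in $\varepsilon\in(0,1/2]$,*

$$\mathcal L^*(n,\varepsilon)=(1+o(1))\Bigl(\lambda n+\frac{\ln(1/\varepsilon)}{\ln(1/\xi)}\Bigr).$$

*For every fixed $\eta>0$ and large $n$, a latency within a factor $1+\eta$ of this value is achieved on $O(n\log n\log(1/\varepsilon))$ processors.*

*Proof.* For the lower bound, fix $\eta>0$. By Lemma 1, for large $n$, every mapping of latency at most $(\lambda-\eta)n$ fails with probability greater than $1/2$. So a mapping with $\mathcal{FP}\le\varepsilon$ has $k:=\lceil\mathcal L-(\lambda-\eta)n\rceil\ge1$.

Delete the first $k$ messages of $P_{\rm in}$, or all of them if there are fewer. What remains is empty or has latency at most $(\lambda-\eta)n$, so it fails with probability at least $1/2$. Let $h=\lceil n/A\rceil$. By Lemma 2, with probability at least $(\xi^{(h)})^k$, no live path to $P_{\rm out}$ begins with a deleted message. Harris's inequality gives $\varepsilon\ge(\xi^{(h)})^k/2$. Hence

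$$\mathcal L\ \ge\ (\lambda-\eta)n-1+\frac{\ln(1/(2\varepsilon))}{\ln(1/\xi^{(h)})},$$

and $\xi^{(h)}\to\xi$.

For the upper bound, choose $K$ with $3\xi^K\le\xi^{K/(1+\eta)}$. Lemma 4 provides a mapping with latency at most $(\lambda+\eta)n$ and $\mathcal{FP}\le3\xi^K$. Take

$$r=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/(3\xi^K))}\right\rceil$$

copies of it on disjoint processors, each starting $K$ time units after the previous one. Their slots at $P_{\rm in}$ and $P_{\rm out}$ do not collide. The failure probability is at most $(3\xi^K)^r\le\varepsilon$. The latency grows by $(r-1)K\le(1+\eta)\ln(1/\varepsilon)/\ln(1/\xi)$. ∎

**Remark.** With identical processors, one stage per processor and no message bound, we have $\rho=\infty$ and $\xi=f$. Substituting $z=e^{-2\theta}$ in (1), Theorem 2 reads

$$\mathcal L^*\sim n\Bigl(\frac ws+\tau(f)\Bigr)+\log_{1/f}\frac1\varepsilon,\qquad
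\tau(f)=1+2\sup_{0<z<1}\frac{\ln\bigl((1-z)/(1-f)\bigr)}{\ln(1/z)} .$$

For instance, $\tau(0.1)\approx1.044$ and $\tau(0.5)\approx1.588$. The product in (2) has become a sum.

### 4.5 A general inequality for lifts

To bound the number of replicas, we need to compare a network with its lifts. Let $G$ be any finite directed multigraph whose vertices fail independently, with arbitrary probabilities $f_v$. Fix a set of *exit* vertices. For a vertex set $S$, let $U_G(S)$ be the probability that no path of live vertices leads from $S$ to an exit. In a lift, the exits are the copies of the exits of $G$.

**Theorem 3.** *Let $G'$ be an $M$-lift of $G$, and let $S$ be a set of vertices of $G'$. Let $S_i$ be the set of vertices of $G$ that have at least $i$ copies in $S$. Then*

$$U_{G'}(S)\le\prod_{i=1}^MU_G(S_i).$$

*In particular, if all copies of the entry vertices receive the input, then $\mathcal{FP}(G')\le\mathcal{FP}(G)^M$.*

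Disjoint copies of $G$ give equality in the last statement. The proof uses two published results. A nonnegative set function $\Gamma$ is *log-supermodular* if $\Gamma(X)\Gamma(Y)\le\Gamma(X\cup Y)\Gamma(X\cap Y)$ for all $X,Y$.

- **(F1)** In independent directed bond percolation, the probability that a fixed vertex reaches no vertex of $X$ is log-supermodular in $X$ [6, Theorem 3.1 and (17)]. It follows that $U_G$ is log-supermodular: reverse all edges, split each vertex $v$ into an edge that is open with probability $q_v$, and join a new root to the exits.
- **(F2)** Let $\Gamma$ be log-supermodular on the subsets of $\{1,\dots,r\}$, and let $a_i,b_i\ge0$. If $\Gamma(\omega)\le\prod_{i\le|\omega|}a_i\prod_{|\omega|<i\le r}b_i$ for all $\omega$, then $\sum_\omega\Gamma(\omega)\le\prod_{i\le r}(a_i+b_i)$ [15, Lemma 3.7].

*Proof.* We use induction on the number of vertices of $G$. If $S$ is empty, both sides equal 1. Otherwise, choose a vertex $v$ with the largest number $r$ of copies in $S$. Then $v\in S_i$ for $i\le r$, and $S_i=\emptyset$ for $i>r$.

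Delete from $G'$ the copies of $v$ that are not in $S$. This can only increase the left side. Let $H=G-v$, and let $H'$ be the lift of $H$ obtained from $G'$ by deleting all copies of $v$. Put $b_i=f_vU_H(S_i\setminus\{v\})$.

Suppose that $v$ is an exit. Then $U_G(S_i)=b_i$ for $i\le r$. In $G'$, all $r$ remaining copies of $v$ must fail, and the induction hypothesis for $H'$ gives the bound $\prod_{i\le r}b_i$.

Suppose now that $v$ is not an exit. Let $N$ be its set of successors, and put $a_i=q_vU_H((S_i\cup N)\setminus\{v\})$. Then $U_G(S_i)=a_i+b_i$ for $i\le r$.

For a subset $\omega$ of the $r$ copies, let $S^\omega$ consist of the vertices of $H'$ that belong to $S$ or are successors of a copy in $\omega$. Conditioning on the set of live copies gives

$$U_{G'}(S)\le\sum_\omega\Gamma(\omega),\qquad\Gamma(\omega)=q_v^{|\omega|}f_v^{r-|\omega|}\,U_{H'}(S^\omega).$$

We have $S^{\omega\cup\omega'}=S^\omega\cup S^{\omega'}$ and $S^{\omega\cap\omega'}\subseteq S^\omega\cap S^{\omega'}$. Since $U_{H'}$ is decreasing, (F1) shows that $\Gamma$ is log-supermodular.

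Edges lift to matchings, so every vertex of $N\setminus\{v\}$ has at least $|\omega|$ copies in $S^\omega$. Thus $(S^\omega)_i$ contains $(S_i\cup N)\setminus\{v\}$ for $i\le|\omega|$, and it contains $S_i\setminus\{v\}$ for all $i$. The induction hypothesis, with the factors for $i>r$ bounded by 1, gives

$$\Gamma(\omega)\le\prod_{i\le|\omega|}a_i\prod_{|\omega|<i\le r}b_i .$$

By (F2), $U_{G'}(S)\le\prod_{i\le r}(a_i+b_i)=\prod_{i\le M}U_G(S_i)$. ∎

### 4.6 Optimal replication with bounded fan-in

We turn to the setting of Section 2.3. The situation of a replica with fan-in $D$ is described by $D+1$ bits. The first $D$ tell which incoming messages carry the data, and the last tells whether the replica is live. Let $I$ be the event that the last bit and at least one other bit equal 1.

For $x,x'\in[0,1]$, a **step** from $x$ to $x'$ is a distribution $\mu$ on $\{0,1\}^{D+1}$ such that each of the first $D$ bits has mean $x$, and $\mu(I)\le x'$. Its **cost** is the relative entropy

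$$\mathrm{KL}\bigl(\mu\ \big\|\ \mathrm{Ber}(x)^{\otimes D}\otimes\mathrm{Ber}(q)\bigr).$$

A **profile** is a sequence $1=x_0,x_1,\dots,x_p=0$, together with steps $\mu_j$ from $x_{j-1}$ to $x_j$ for the parameters $D_j$ and $q_j$. Profiles form a rational polytope. Writing the costs in terms of entropies shows that they are continuous on it. Let $E$ be the minimum total cost of a profile.

We need one counting estimate. Take $M$ replicas. Let $D$ independent uniform subsets of size $xM$ define their first $D$ bits, and let their last bits be independent with law $\mathrm{Ber}(q)$. If $\mu$ is a step from $x$ and $M\mu$ is integral, then

$$(M+1)^{-2^{D+1}}e^{-M\,\mathrm{cost}(\mu)}\ \le\ \Pr(\text{the empirical distribution is }\mu)\ \le\ (M+1)^De^{-M\,\mathrm{cost}(\mu)}. \tag{6}$$

Indeed, for fully independent bits, this holds without the factor $(M+1)^D$ by the method of types [8, Section 11.1]. We then condition on each of the $D$ subsets having size $xM$. That event contains the event in (6), and has probability at least $(M+1)^{-D}$.

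**Theorem 4.** *Fix a partition of an arbitrary pipeline into $p$ intervals, with failure probabilities $f_j$ and fan-in bounds $D_j$. Every layered mapping with at most $k$ replicas per interval has*

$$\mathcal{FP}\ge e^{-kE}.$$

*Conversely, some layered mapping with $k$ replicas per interval, which serves each interval $j\ge2$ in $D_j$ communication rounds, has $\mathcal{FP}\le(k+1)^Ce^{-kE}$, where $C=\sum_j(2^{D_j+1}+D_j)$.*

*Proof.* We prove more generally that, for every layered mapping and every profile,

$$\mathcal{FP}\ \ge\ \exp\Bigl(-\sum_jk_j\,\mathrm{cost}(\mu_j)\Bigr). \tag{7}$$

Adding edges cannot increase $\mathcal{FP}$, so assume that each replica of interval $j$ receives exactly $D_j$ messages, possibly parallel. By continuity, assume that the profile is rational. Let $M$ be a multiple of its denominators, and take a random $M$-lift of the graph of processors.

We expose the lift in topological order. For each original processor of interval $j$, we try to *mark* exactly $x_jM$ of its copies, including all the informed ones. The node $P_{\rm in}$ counts as marked.

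For each copy of the current processor, record which of its $D_j$ messages come from marked senders, and whether it is live. By (6), these records have empirical distribution $\mu_j$ with conditional probability at least $(M+1)^{-2^{D_j+1}}e^{-M\,\mathrm{cost}(\mu_j)}$. In that case at most $x_jM$ copies are informed, and the marking can continue.

If the marking succeeds everywhere, then the lift fails, because $x_p=0$. Theorem 3 now gives

$$\mathcal{FP}^M\ \ge\ \mathbb E\bigl[\mathcal{FP}(\text{lift})\bigr]\ \ge\ (M+1)^{-O(1)}\exp\Bigl(-M\sum_jk_j\,\mathrm{cost}(\mu_j)\Bigr).$$

Taking $M$-th roots and letting $M\to\infty$ proves (7).

For the converse, join the $k$ replicas of intervals $j-1$ and $j$ by $D_j$ independent uniform perfect matchings, one per round. Let $x_j$ be the fraction of informed replicas of interval $j$, and let $\mu_j$ be the empirical distribution of their bits. If the mapping fails, these data form a profile. There are at most $\prod_j(k+1)^{2^{D_j+1}}$ possible sequences $(\mu_j)$. By (6), each one that forms a profile has probability at most $e^{-kE}\prod_j(k+1)^{D_j}$. So the mean of $\mathcal{FP}$ satisfies the stated bound. ∎

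Finally, let $f_j=f$ for all $j$, and $D_j=D$ for $j\ge2$. Write $E_p$ for the corresponding value of $E$. Steps from $x=1$ have the same costs for every fan-in, so the first interval needs no special treatment. There is a step from 0 to 0 of cost zero, so $E_p$ is nonincreasing in $p$. Let $E_\infty$ be its limit.

**Theorem 5.** *Suppose that $D(1-f)>1$. Then $E_\infty>0$. As $p\to\infty$, uniformly in $\varepsilon\in(0,1/2]$, the minimum number of processors in a layered mapping with fan-in at most $D$ and $\mathcal{FP}\le\varepsilon$ is*

$$(1+o(1))\ \frac{p\ln(p/\varepsilon)}{E_\infty}.$$

*If $f\le1/20$ and $D\ge2$, then $\ln\frac1f-\ln\ln\frac1f-1\le E_\infty\le\ln\frac1f$.*

By (2), even unlimited fan-in requires about $p\ln(p/\varepsilon)/\ln(1/f)$ processors. The relative overhead of using only two messages per replica therefore vanishes as $f\to0$.

*Proof.* **Positivity.** Let $\varphi(x)=q(1-(1-x)^D)$. This function is increasing and strictly concave, with $\varphi'(0)>1$. It has a unique positive fixed point $x^*$, and $\varphi(x)>x$ on $(0,x^*)$. By Pinsker's inequality, a step from $x$ to $x'$ costs at least

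$$2\max(\varphi(x)-x',0)^2. \tag{8}$$

Every profile has a step with $x\ge x^*/2>x'$. Hence $E_\infty\ge2(\varphi(x^*/2)-x^*/2)^2>0$.

**Lower bound.** Take a mapping with $N=\sum_jk_j$ processors and $\mathcal{FP}\le\varepsilon$. Fix $\ell$, and let $p'=p-\ell+1$. For $0\le t<p'$, let $U_t$ be the probability that no live path crosses the intervals $t+1,\dots,t+\ell$.

Windows whose indices agree modulo $\ell$ are disjoint, and hence independent. In each residue class, the $U_t$ therefore add up to at most $-\ln(1-\varepsilon)\le2\varepsilon$. Apply (7) to every window, with an optimal profile for $E_\ell$. The exponents add up to at most $NE_\ell$. By convexity,

$$2\ell\varepsilon\ \ge\ \sum_tU_t\ \ge\ p'e^{-NE_\ell/p'}.$$

So $N\ge p'\ln(p'/(2\ell\varepsilon))/E_\ell$. We let $p\to\infty$, and then $\ell\to\infty$.

**Upper bound.** Fix $\eta\in(0,E_\infty/2)$. For small enough $\gamma\in(0,x^*/2)$, each of the following two moves costs at most $\eta$.

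- From any $x\le\gamma$ to 0. Take independent input bits, and force the last bit to 0 whenever one of them is 1. The cost is at most $D\gamma\ln(1/f)$.
- From 1 to any $x\ge x^*-\gamma$. Iterate $\varphi$, at no cost, until the value is within $\gamma$ of $x^*$. Then take one step with independent bits, in which $q$ is replaced by $q(x^*-\gamma)/(x^*+\gamma)$.

Consequently, any sequence of steps from a value at least $x^*-\gamma$ to a value at most $\gamma$ costs at least $E_\infty-2\eta$.

On $[\gamma,x^*-\gamma]$ we have $\varphi(x)-x\ge c$ for some $c>0$. If $\ell$ consecutive steps all start in this range, their differences $\varphi(x)-x'$ add up to at least $c\ell-1$. For $\ell\ge 1/c$, inequality (8) shows that they cost at least $2(c\ell-1)^2/\ell$. Fix $\ell$ so that this exceeds $E_\infty$.

Now use the random wiring of Theorem 4. If it fails, let $t$ be the first index with $x_t\le\gamma$. Among the last $\min(t,\ell)$ steps up to $t$, either one starts at a value at least $x^*-\gamma$, or there are $\ell$ steps and all start in $[\gamma,x^*-\gamma]$. In both cases they cost at least $E_\infty-2\eta$. We condition on the value at which these steps begin, apply (6), and sum over their empirical distributions and over $t$. This gives

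$$\mathbb E[\mathcal{FP}]\le p\,(k+1)^{\ell(2^{D+1}+D)}e^{-k(E_\infty-2\eta)}.$$

Hence $k=(1+o(1))\ln(p/\varepsilon)/(E_\infty-2\eta)$ suffices, and $\eta$ is arbitrary.

**Estimate of $E_\infty$.** We have $E_\infty\le E_1=\ln(1/f)$. For $f\le1/20$, put

$$\beta=\frac1{\ln(1/f)},\qquad\nu=\ln\frac\beta f\ge1,\qquad u=\bigl(f+e^{-\nu}\bigr)^{-1/2}\ge2 .$$

Then $2\ln u=\nu-\ln(1+\beta)\ge\nu-\beta$. Let $b_1,b_2$ be the first two bits, and let $F=(b_1+b_2)\ln u-\nu\mathbf 1_I$. Under the product distribution,

$$\mathbb E\,e^F\le(1-x)^2+u^{-2}\bigl(2x(1-x)u+x^2u^2\bigr)\le1-x(1-x).$$

The cost of a step $\mu$ from $x$ to $x'$ is at least $\mathbb E_\mu F-\ln\mathbb E\,e^F$. Therefore

$$\mathrm{cost}(\mu)+\nu x'\ \ge\ x(\nu-\beta+1-x)\ \ge\ W(x):=\nu\min(x,1-\beta).$$

The last inequality is immediate for $x\le1-\beta$. On $[1-\beta,1]$ it follows by concavity from the two endpoints. Since costs are nonnegative, every step costs at least $W(x)-W(x')$. Summing along a profile gives $E_\infty\ge\nu(1-\beta)\ge\nu-1$. ∎

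## 5 Related work and conclusion

We have determined the first-order cost of reliability for static mappings of long uniform pipelines, and the optimal failure exponent of layered mappings with bounded fan-in. When a pipeline must be spread over many processors, the multiplicative latency penalty in [1] can be replaced by an additive one, and no consensus protocol is needed.

Later work on this model has mostly addressed computational complexity. Benoit, Bouziane and Robert [2] give hardness results and heuristics for reliability under a throughput constraint. Benoit, Dufossé, Girault and Robert [3] treat all three criteria for transient failures, with routing operations between replica sets. Static active replication is well established in embedded systems [10], and Benoit, Hakem and Robert [4] design heuristics that reduce the number of messages between replicas under the one-port model. We know of no earlier matching bounds over all static patterns and timetables.

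Several of our ingredients are classical. Sparse random wiring between bundles of replicas goes back to von Neumann [14]. Makur, Mossel and Polyanskiy [12] show that logarithmic width suffices to carry a bit through random layered networks with noisy edges. The formula for $\lambda$ is a two-sided analogue of the first-birth constant of a branching process [7, 11], in which merging costs time as well as branching. The block of Lemma 3 is a pruned butterfly network with a staggered timetable.

Benjamini and Schramm [5] showed that passing to a cover cannot raise the percolation threshold; see [13] for recent comparison results. Bounding a partition function through random covers is the method of Vontobel [16] and Ruozzi [15]. For two intervals, the inequality $\mathcal{FP}(G')\le\mathcal{FP}(G)^M$ is a weighted form of Ruozzi's inequality for independent sets in bipartite graphs. Theorem 3 reaches arbitrary networks by combining his lemma with the correlation inequality of van den Berg and Kahn, in the directed form of [6]. Its induction, which exposes one vertex at a time, is modeled on theirs.

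Several cases are not covered. Theorem 1 leaves out the critical value $\rho=1$. Theorems 1 and 2 concern uniform pipelines, and their construction is randomized, with constants that may be large. The lower bounds do not apply to protocols that adapt to failures, or to round-robin distribution of the data sets. It would be interesting to know how much failure detection can lower $\lambda$ once its own messages are charged under the one-port model.
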